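# Inference in Large VAR Models Without Sparsity: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when root-$T$ inference is possible in an unrestricted Gaussian VAR whose dimension $K$ is proportional to the sample size $T$. Let $R$ be the largest correlation between the past and the future of the process. If $Kp/T+R^2$ stays below one, I construct asymptotically normal estimators of coefficients and impulse responses, together with consistent standard errors. For one lag the condition is sharp. When $K/T+R^2$ has a limit above one, no estimator attains the root-$T$ rate uniformly, however it is penalized or tuned. This holds even on an arbitrarily small neighborhood of $K$ independent AR(1) processes.

## 1 Introduction

Ballarin (2021) develops inference for ridge-regularized VARs of fixed dimension. He leaves open the case in which $K/T$ has a limit in $(0,1)$, and asks what penalization can contribute there. That question depends on a more basic one: can any method deliver standard inference in this regime? With independent observations, the answer depends only on whether there are fewer regressors than observations. This paper shows that in a VAR it depends on persistence too, and gives the exact trade-off for the first-order model.

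First, I construct an estimator of coefficients and impulse responses that is root-$T$ consistent whenever $Kp/T+R^2$ is bounded away from one from below. No sparsity or factor structure is required, and the innovation covariance is unknown.

Second, I prove asymptotic normality under the same condition and give a consistent standard error. The variance contains a term that is absent in fixed dimension.

Lastly, I show that for $p=1$ the boundary
$$K/T+R^2=1$$
cannot be crossed by any procedure. For series that resemble independent AR(1) processes with coefficient $0.9$, root-$T$ inference is possible if $\lim K/T<0.19$ and impossible if $\lim K/T>0.19$. Least squares still has many residual degrees of freedom at that point. The impossibility covers all ridge and Bayesian estimators, including cross-validated ones.

**Related Literature.** Inference for large VARs has mostly relied on sparsity (Krampe, Paparoditis and Trenkler, 2023; Adamek, Smeekes and Wilms, 2024). Atanasov, Zavatone-Veth and Pehlevan (2024) and Lahiry and Tieplova (2026) study ridge with serially dependent regressors in proportional dimension. Their designs do not consist of lags of the outcome.

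The closest work is Mikusheva and Sølvsten (2024). They show that feedback from errors to many regressors makes least squares inconsistent. They remove the bias with filtered instruments, chosen so that certain off-diagonal traces of a residual-maker vanish. My estimator uses this idea. Their theorems treat feedback lasting a fixed number of periods, and they note that decaying feedback should also be tractable. For one period and arbitrary regressors, they solve the trace equation when the number of regressors is below $T/5$. A VAR has feedback at every lag. I show that all the resulting equations can be solved by a two-sided filter, up to a boundary that no estimator can pass.

For independent data, Verzelen and Gassiat (2018) prove related impossibility results in non-sparse regression with unknown design covariance. The positive results below use the random matrix bounds of Bandeira, Boedihardjo and van Handel (2023), and a factorization that goes back to Haagerup (1997) and Lehner (1999). The negative result uses likelihood ratio moments for randomly rotated spikes, as in Perry et al. (2018). It also uses the principle that an unbounded functional of the scores rules out regular estimation (van der Vaart, 1991).

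**Outline.** Section 2 defines an effective dimension and Section 3 the estimator. Section 4 gives the inference results, Section 5 the converse, and Section 6 concludes. The Appendix contains the remaining proofs.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. An integral without a domain is an average over the unit circle $|\zeta|=1$. For $j\in\mathbb Z$, $F_j$ is the $T\times T$ matrix with ones in positions $(t,t+j)$ and zeros elsewhere. For a $T\times T$ matrix $M$, let $\tau_j(M)=T^{-1}\sum_tM_{t,t+j}$.

## 2 Large VAR Models

Let $y_t\in\mathbb R^K$ be the stationary solution of the stable VAR
$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_t\sim\text{i.i.d. }\mathcal N(0,\Sigma),\quad\Sigma\succ0. \tag{1}$$
Put $n=Kp$, $z_t=(y_t',\dots,y_{t-p+1}')'$ and $\Gamma=\mathbb Ez_tz_t'$. Let $\mathbb A$ be the companion matrix and $\Psi_h$ the upper-left $K\times K$ block of $\mathbb A^h$. For known nonzero $c\in\mathbb R^K$ and $b\in\mathbb R^n$, and a horizon $h\ge1$, the target is
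$$\theta=(c',0,\dots,0)\,\mathbb A^hb .$$
This covers every entry of $A_1,\dots,A_p$ and of the impulse responses $\Psi_h$. Its natural scale is $\varsigma=\{\operatorname{Var}(c'y_t)\,b'\Gamma^{-1}b\}^{1/2}$.

Define
$$P=\Gamma^{-1/2}\mathbb A\Gamma^{1/2},\qquad R=\|P^p\|,\qquad d=\sup\Big\{\Big\|\sum_{j\ge0}s_jP^j\Big\|_F^2:\ \sum_{j\ge0}s_j^2=1\Big\}.$$
The number $R$ is the largest canonical correlation between $z_t$ and $z_{t+p}$, and hence between the past and the future. For $p=1$, $R^2$ is the largest population R-squared of a linear combination of the series. I call $d$ the *effective dimension*.

**Proposition 1.** *It holds that $Kp\le d\le Kp/(1-R^2)$. The upper bound is attained when $p=1$ and $A_1=aI$.*

*Proof.* Taking $s_0=1$ gives the lower bound. Write $I-PP'=BB'$ with $B\in\mathbb R^{n\times K}$. The square matrix $\mathcal K=(B,PB,\dots,P^{p-1}B)$ satisfies $\mathcal K\mathcal K'=I-P^pP'^p\succeq(1-R^2)I$. Let $Q_0,\dots,Q_{p-1}$ be the row blocks of $\mathcal K^{-1}$, so that $\sum_iP^iBQ_i=I$. Then
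$$\sum_js_jP^j=\sum_kP^kB\sum_is_{k-i}Q_i .$$
The matrix $(B,PB,P^2B,\dots)$ has orthonormal rows. By Parseval's identity, the squared Frobenius norm of the display is therefore at most
$$\sup_{|\zeta|=1}\|(I,\zeta I,\dots,\zeta^{p-1}I)\mathcal K^{-1}\|_F^2\le Kp/(1-R^2).$$
If $P=aI$, Cauchy–Schwarz gives $d=K/(1-a^2)$. ∎

## 3 Balanced Estimation

Suppose $z_1,\dots,z_{T+h}$ are observed. Let $X=T^{-1/2}(z_1,\dots,z_T)'$ and $\mathbf y_m(c)=T^{-1/2}(c'y_{t+m})_{t=1}^T$, and write $\mathbf y=\mathbf y_h(c)$. For a real filter $\nu=(\nu_j)_{j\in\mathbb Z}$ define
$$N=\sum_j\nu_jF_j,\qquad H=\begin{pmatrix}N&X\\X'&0\end{pmatrix},\qquad H^{-1}=G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},$$
and
$$\hat\theta(\nu)=b'G_{21}\mathbf y .$$
If $N$ is invertible, then $G_{21}=(X'N^{-1}X)^{-1}X'N^{-1}$. Thus $N=I$ gives the least squares local projection of Jordà (2005). Ridge is obtained from that case by replacing the zero block of $H$ with minus the penalty matrix. I modify the other diagonal block instead, which preserves the identities
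$$G_{21}X=I,\qquad G_{11}X=0,\qquad X'G_{11}=0. \tag{2}$$

Write $\tau_j=\tau_j(G_{11})$. Lemma 3 shows that the bias of $\hat\theta(\nu)$ is a linear combination of the observable numbers $\tau_j$, $j<0$. The filter should therefore make them vanish while keeping $G_{11}$ bounded. For a tuning constant $\kappa$, let
$$\mathcal V=\Big\{\nu:\sum_j(1+j^2)|\nu_j|\le\kappa\Big\},\qquad
q(\nu)=\max\Big\{\frac{\|G_{11}\|}{\kappa},\ T^{3/4}\max_{j\le0}|\tau_j-1_{\{j=0\}}|\Big\},$$
with $q=\infty$ if $H$ is singular. Call $\nu\in\mathcal V$ *balanced* if $q(\nu)\le2$. This property depends only on $X$, so one filter serves all equations and horizons.

## 4 Inference Below the Threshold

All model quantities, as well as $b$ and $c$, may depend on $T$. The results hold along every sequence satisfying the following assumptions, so they are uniform over such models.

**Assumptions**

- A. Model (1) holds, and $p$ and $h$ are fixed.
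- B. $R\le\bar R$ for a constant $\bar R<1$.
- C. $d\le(1-\epsilon)T$ for a constant $\epsilon>0$.

By Proposition 1, the single condition $Kp/T+R^2\le1-\epsilon$ implies both B and C.

**Theorem 1.** *Let Assumptions A–C hold. There is $\kappa_0=\kappa_0(p,\bar R,\epsilon)$ such that the following hold for every fixed $\kappa\ge\kappa_0$.*

*(a) With probability tending to one, some $\nu\in\mathcal V$ has $q(\nu)\le1$.*

*(b) Uniformly over balanced filters, $\hat\theta(\nu)-\theta=O_P(\varsigma T^{-1/2})$.*

*(c) If $c'y_t$ and $\bar c'y_t$ have unit variance, then uniformly over balanced filters*
$$\mathbf y_1(\bar c)'G_{11}\mathbf y_h(c)=c'\Psi_{h-1}\Sigma\bar c+O_P(T^{-1/2}).$$

Part (c) covers the entries of $\Sigma$ and the responses $\Psi_{h-1}\Sigma\bar c$ to a recursively identified first shock, up to its normalization.

### 4.1 Confidence Intervals

There are many balanced filters, and the choice among them must not depend on the estimation error. I break ties at random. Independently of the data, draw $U$ uniformly on $[1,2]$ and independent $\lambda_j$ uniformly on $[-1,1]$. Let $\hat\nu$ maximize $\sum_j\lambda_j\nu_j$ over $\{\nu\in\mathcal V:q(\nu)\le U\}$. Everything in this subsection is evaluated at $\hat\nu$.

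Define $\hat\omega_0,\dots,\hat\omega_{h-1}$ by the triangular system
$$\mathbf y_m(c)'G_{11}\mathbf y=\sum_{j=0}^{m-1}\tau_j\,\hat\omega_{h-m+j},\qquad m=1,\dots,h. \tag{3}$$
Put $\hat\Omega=\sum_{|j|<h}\hat\omega_{|j|}F_j$ and $g=G_{21}'b$. For $1\le k,l\le\ell:=\lceil\log^2T\rceil$, let
$$r_k=g'F_kG_{11}\mathbf y,\qquad J_{kl}=T^{-1}\operatorname{tr}(G_{11}F_kG_{11}F_l).$$
The matrix $J$ is symmetric. The variance estimator is
$$\hat\sigma^2=g'\hat\Omega g+\hat\phi'J\hat\phi,\qquad\hat\phi=-(J^2+T^{-1/2}I)^{-1}Jr .$$
The first term is the usual instrumental variables variance. The second accounts for the dependence of $g$ on the errors.

**Theorem 2.** *In the setting of Theorem 1, $\hat\sigma/\varsigma$ is bounded and bounded away from zero in probability, and*
$$\sqrt T\,(\hat\theta(\hat\nu)-\theta)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).$$

## 5 Impossibility Above the Threshold

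Let $p=1$. For $a\in(0,1)$ and $\eta>0$, let $\mathcal U(a,\eta)$ be the set of stable models with $\|A_1-aI\|+\|\Sigma-I\|\le\eta$.

**Theorem 3.** *Suppose $K/T\to\gamma\in(1-a^2,\infty)$. Fix $h\ge1$ and $\eta>0$, and let $b,c$ be any unit vectors. For every $L<\infty$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal U(a,\eta)}\mathbb P\big(\sqrt T|\tilde\theta-\theta|\ge L\big)\ge\tfrac12,$$
*where the infimum is over all estimators. Moreover, any interval $I_T$ with uniform asymptotic coverage $1-\alpha$ on $\mathcal U(a,\eta)$ satisfies*
$$\liminf_{T\to\infty}\ \sup_{\mathcal U(a,\eta)}\mathbb P\big(\sqrt T\,|I_T|\ge L\big)\ge1-2\alpha .$$

**Corollary 1.** *Let $K/T\to\gamma\in[0,\infty)$ and $\bar R\in(0,1)$, and consider all Gaussian VAR(1) models with $R\le\bar R$. If $\gamma+\bar R^2<1$, there are uniformly root-$T$ consistent estimators of $\theta$, and uniformly valid intervals of length $O_P(\varsigma T^{-1/2})$. If $\gamma+\bar R^2>1$, there are no such estimators, and no such intervals with coverage above one half.*

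*Proof.* The first claim follows from Proposition 1 and Theorem 2. For the second, choose $a\in(0,\bar R)$ with $\gamma>1-a^2$. For small $\eta$, the set $\mathcal U(a,\eta)$ lies in the class and $\varsigma$ is bounded on it. Apply Theorem 3. ∎

**Remark 1.** The proof of Theorem 3 hides finitely many bivariate VARs along random directions. Each overlaps with the target by an amount of order $T^{-1/4}$. Their effect on $\theta$ is proportional to $\tanh x$ for a parameter $x$. When $\gamma>1-a^2$, their effect on the data extends analytically in $x$ across the pole of $\tanh$. It follows that some combinations of these models change $\theta$ greatly while barely changing the law of the data.

## 6 Conclusion

In a large VAR(1), the sample size needed for standard inference is $K/(1-R^2)$ in the worst case. With more observations than this, a balanced filter gives normal inference without a penalty. With fewer, no penalty can give uniform root-$T$ inference.

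Several questions remain. For $p\ge2$, the condition $Kp/T+R^2<1$ is proved sufficient but not necessary. The boundary case and non-Gaussian innovations are not covered, and I make no efficiency claim. Finally, finding a balanced filter is a nonconvex problem, and I have not studied its computation or the finite-sample choice of $\kappa$.

# Appendix

## A Preliminaries

Assumptions A–C hold in Appendices A and B. The letter $C$ denotes constants that do not depend on $T$ or on the model. The procedure is equivariant under invertible linear maps of $z_t$ and under rescaling of $b$ and $c$. I may therefore take $\Gamma=I$, $\mathbb A=P$, $\|b\|=1$ and $\operatorname{Var}(c'y_t)=1$.

### A.1 Moments

Let $\Gamma_j=\mathbb Ez_tz_{t+j}'$, which equals $P'^j$ for $j\ge0$. Since $\|P\|\le1$, we have $\|P^j\|\le\bar R^{\lfloor j/p\rfloor}$. The spectral density $f(\zeta)=\sum_j\Gamma_j\zeta^j$ thus satisfies $0\preceq f\preceq CI$ and $\int f=I$.

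It follows that any finite stretch of the process is a linear function, of norm at most $C$, of a standard Gaussian vector $\xi$. In particular, $\|X\|_F\le CT^{-1/2}\|\xi\|$. Since $n\le T$, a net argument gives $\mathbb E\|X\|^2\le C$, and $\|X\|\le C$ with probability tending to one. For deterministic $M$,
$$\mathbb E[X'MX]=\sum_j\tau_j(M)\Gamma_j,\qquad\mathbb E[XMX']=T^{-1}\sum_j\operatorname{tr}(M\Gamma_j')F_j. \tag{4}$$

An *error series* is a vector $v=T^{-1/2}(v_t)_{t\le T}$ with $v_t=x'(z_{t+l+m}-P^mz_{t+l})$, where $\|x\|\le1$ and $l,m\ge0$ are fixed. The vectors $\alpha_j=\mathbb Ez_tv_{t+j}$ vanish for $j\ge0$ and decay geometrically as $j\to-\infty$. Direct calculation gives
$$\mathbb E[X'Mv]=\sum_{j<0}\tau_j(M)\alpha_j,\qquad\mathbb E[XMv]=T^{-1}\sum_{j<0}F_jM'\alpha_j=O(\|M\|/T). \tag{5}$$
Each $\mathbf y_m(c)$ is a linear combination of the columns of $X$ plus an error series. Write $\mathbf y=X\beta+e$, so that $\theta=b'\beta$. Let $\omega_j=\mathbb Ee_te_{t+j}$ and $\Omega=\sum_{|j|<h}\omega_jF_j=T\operatorname{Cov}(e)$.

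### A.2 Two Cited Results

Let $l_i$ be creation operators on full Fock space, so that $l_i^*l_j=1_{\{i=j\}}$. Let $\langle\cdot\rangle$ denote the matrix-valued vacuum expectation.

**(F1)** (Bandeira, Boedihardjo and van Handel, 2023, Theorems 2.8 and 2.10.) Let $Y=Y_0+\sum_i\xi_iY_i$ be a symmetric $D\times D$ matrix, and put $Y_{\rm free}=Y_0\otimes1+\sum_iY_i\otimes(l_i+l_i^*)$. Let $\sigma_Y^2=\|\sum_iY_i^2\|$, and let $v_Y^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within
$$C\{(v_Y\sigma_Y)^{1/2}(\log D)^{3/4}+v_Yt\}$$
of the spectrum of $Y_{\rm free}$. Also,
$$\|\mathbb E(z-Y)^{-1}-\langle(z-Y_{\rm free})^{-1}\rangle\|\le Cv_Y^2\sigma_Y^2|\operatorname{Im}z|^{-5}.$$
By the Helffer–Sjöstrand formula, $\|\mathbb E\chi(Y)-\langle\chi(Y_{\rm free})\rangle\|\le C_\chi v_Y^2\sigma_Y^2$ for $\chi\in C_c^\infty(\mathbb R)$.

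I apply this to $\mathbf H=\begin{pmatrix}0&H\\H'&0\end{pmatrix}$, for which $\sigma_Y\le C$ and $v_Y\le CT^{-1/2}$.

**(F2)** (Chatterjee, 2009, Theorem 2.2.) Let $Z(\xi)$ be twice continuously differentiable with finite fourth moment. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla Z\|^4\,\mathbb E\|\nabla^2Z\|^4)^{1/4}/\operatorname{Var}Z$.

### A.3 An Oracle Filter

Write $H=H_0+\sum_i\xi_iH_i$, where $H_0=\operatorname{diag}(N,0)$ and the $H_i$ are symmetric. Define $H_{\rm free}$ by the formula in (F1).

**Lemma 1.** *There is a deterministic $\nu^*$ with $\sum_j(1+j^2)|\nu_j^*|\le C$ for which $\|H_{\rm free}\|+\|H_{\rm free}^{-1}\|\le C$. The upper-left block of $\langle H_{\rm free}^{-1}\rangle$ is upper triangular with unit diagonal. Here $C$ depends only on $(p,\bar R,\epsilon)$.*

*Proof.* **Step 1: a fixed point.** For real $Z\succeq0$ with $\operatorname{tr}Z=1$, put
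$$\mu_Z=(1-\epsilon/2)\operatorname{tr}(Zf)+\epsilon/2 .$$
This function is even, is at least $\epsilon/2$, and has integral one. Its Fourier coefficients are bounded by $\|P^{|j|}\|$. Hence $\log\mu_Z$ is analytic and bounded on a fixed annulus around the circle.

Let $s_Z$ be the outer function with $|s_Z|^2=\mu_Z$ and $s_Z(0)>0$. The coefficients of $s_Z$ and $1/s_Z$ are real and decay geometrically, uniformly in $Z$ and in the model. The map
$$Z\mapsto s_Z(P)s_Z(P)'/\|s_Z(P)\|_F^2$$
is continuous, so it has a fixed point $Z$ by Brouwer's theorem. Put $s=s_Z$, $w=s(0)/s$ and $S=w(P')^{-1}$. Since $\int|s|^2=1$, we have $\|s(P)\|_F^2\le d$.

**Step 2: contraction.** Define positive maps on symmetric matrices by
$$\mathcal B(M)=T^{-1}\int|w|^2f\operatorname{tr}(Mf),\qquad\mathcal T_1(M)=\mathcal B(S'MS),\qquad\mathcal T_2(M)=\mathcal B(SMS').$$
The fixed point property and Assumption C give
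$$\mathcal T_1(I)=\frac{\|s(P)\|_F^2}{T}\int\frac{\operatorname{tr}(Zf)}{\mu_Z}f\preceq\varrho I,\qquad\varrho=\frac{1-\epsilon}{1-\epsilon/2}<1 .$$
Thus $\|\mathcal T_1^k(I)\|\le\varrho^k$. The map $\mathcal B$ is self-adjoint for the trace inner product, so
$$\operatorname{tr}\mathcal T_2^k(I)=\operatorname{tr}\{S'\mathcal T_1^{k-1}(\mathcal B(I))S\}\le Cn\varrho^k.$$
For $M\succeq0$ we have $\|\mathcal T_2(M)\|\le C\operatorname{tr}(M)/T$. Hence $\|\mathcal T_2^k(I)\|\le C\varrho^k$ as well.

**Step 3: the filter.** Let $W=\sum_{j\ge0}w_jF_j$ and $\Pi=\mathbb E[X'WX]$. By (4), $\Pi=w(P')+O(1/T)$, so $\Pi^{-1}=S+O(1/T)$. Set
$$N=W^{-1}-\mathbb E[X\Pi^{-1}X'].$$
Both terms are Toeplitz with uniformly geometrically decaying coefficients. This defines $\nu^*$.

Let $G_*=\operatorname{diag}(W,-\Pi^{-1})$ and $\mathcal S(M)=\sum_iH_iMH_i$. We have
$$\mathcal S(\operatorname{diag}(M_1,M_2))=\operatorname{diag}(\mathbb E[XM_2X'],\mathbb E[X'M_1X]),$$
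and therefore $H_0=G_*^{-1}+\mathcal S(G_*)$. With $\mathsf L=\sum_iH_i\otimes l_i$ we have $\mathsf L^*M\mathsf L=\mathcal S(M)$. This yields
$$H_{\rm free}=(1+\mathsf L^*G_*)\,G_*^{-1}\,(1+G_*\mathsf L). \tag{6}$$

**Step 4: inversion.** Let $\mathcal T(M)=\mathcal S(G_*'MG_*)$. Then $\|(G_*\mathsf L)^k\|^2=\|\mathcal T^k(I)\|$. The map $\mathcal T$ is bounded and exchanges the two diagonal blocks. On the lower block its square is
$$M\mapsto\mathbb E\big[X'W'\,\mathbb E[X\Pi'^{-1}M\Pi^{-1}X']\,WX\big].$$
A product of Toeplitz matrices with geometrically decaying coefficients differs from the Toeplitz matrix of the product symbol by a matrix of bounded trace norm. By (4), the displayed map is therefore $\mathcal T_1+O(1/T)$ in norm. For large $T$ a fixed power of it has norm at most $1/2$, so $\|(G_*\mathsf L)^k\|$ decays geometrically.

The same argument with $\mathcal T_2$ applies to $G_*'\mathsf L=(\mathsf L^*G_*)^*$. Both outer factors in (6) thus have bounded inverses given by Neumann series. Since $\mathsf L^*$ annihilates the vacuum, $\langle H_{\rm free}^{-1}\rangle=G_*$. Finally, $w_0=1$. ∎

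### A.4 Smoothing and Integration by Parts

By Lemma 1 and (F1), $\|H(\nu^*)^{-1}\|\le C$ with probability tending to one. Choose $\kappa_0$ above this constant and those of Lemma 1. Because $H(0',x')'=((Xx)',0')'$, the smallest singular value of $X$ is at least that of $H$. So the event $\mathcal E$ that all singular values of $X$ lie in $[C^{-1},C]$ has probability tending to one.

Call $\nu\in\mathcal V$ *regular* if $\mathcal E$ holds and $\|G_{11}\|\le3\kappa$. With $X^+=(X'X)^{-1}X'$,
$$G_{21}=X^+(I-NG_{11}),\qquad G_{12}=(I-G_{11}N)X^{+\prime},\qquad G_{22}=-X^+NG_{12}.$$
Hence $\|H\|+\|G\|\le C$ at regular filters.

Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1/x$ on a sufficiently wide set $C^{-1}\le|x|\le C$. Let $G^\chi$ be the lower-left block of $\chi(\mathbf H)$. At regular filters, $G^\chi$ and its derivatives agree with those of $G$.

The formula $\chi(\mathbf H)=\int_{\mathbb R}\hat\chi(t)e^{it\mathbf H}dt$ shows that $G^\chi$ has globally bounded derivatives of each order in the spectral norm. These bounds remain true when the output and one direction are measured in the Frobenius norm. Below, expectations and concentration bounds always refer to the smoothed versions.

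A tilde denotes an independent copy, and $\tilde{\mathbb E}$ is expectation over that copy.

**Lemma 2.** *Let $v,\bar v$ be error series. Let $\Xi(X,\bar v,\nu)\in\mathbb R^T$ and its first three derivatives be bounded by $C(1+\|\bar v\|)$, using the spectral norm for $X$ and the $\ell_1$ norm for $\nu$. Define*
$$\Delta(\nu)=\Xi'v-\tilde{\mathbb E}\big[(D\Xi[\tilde X,\tilde{\bar v}])'\tilde v\big].$$
*Then $\mathbb E\Delta(\nu)=0$ and $\mathbb E\sup_{\mathcal V}|\Delta|\le CT^{-1/2}$. The process $\sqrt T\Delta$ is stochastically equicontinuous in $\ell_1$. For fixed $\nu$, it is asymptotically standard normal after standardization, provided its variance is bounded away from zero.*

*Proof.* The mean vanishes by Gaussian integration by parts. Let $\Lambda=1+\|v\|+\|\bar v\|$, whose $L^k$ norm is at most $C\sqrt k$. By the chain rule, the gradient of $\sqrt T\Delta$ in $\xi$ is bounded by $C\Lambda^2$, and its Hessian by $C\Lambda^2T^{-1/2}$. The last claim now follows from (F2).

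The gradient of $\sqrt T\{\Delta(\nu)-\Delta(\nu')\}$ is bounded by $C\Lambda^2\|\nu-\nu'\|_1$. The Gaussian inequality $\|Z-\mathbb EZ\|_{L^k}\le C\sqrt k\,\|\nabla Z\|_{L^k}$ bounds this increment in $L^k$ by $Ck^{3/2}\|\nu-\nu'\|_1$.

Truncating filters at $|j|\le C\delta^{-1/2}$ shows that the $\delta$-entropy of $\mathcal V$ in $\ell_1$ is at most $C\delta^{-1/2}\log(C/\delta)$. Its power $3/2$ is integrable at zero. Chaining gives the remaining claims. ∎

**Lemma 3.** *Let $v,\bar v$ be error series, with $\alpha_j=\mathbb Ez_tv_{t+j}$. Uniformly over regular filters,*
$$g'v=-\sum_{j<0}\tau_j\,b'G_{22}\alpha_j+\Delta(\nu)+O(1/T), \tag{7}$$
*where $\Delta$ is as in Lemma 2 with $\Xi=g$. Uniformly over balanced filters, on $\mathcal E$,*
$$\bar v'G_{11}v=\sum_{j\ge0}\tau_j\,\mathbb E\bar v_tv_{t+j}+O_P(T^{-1/2}), \tag{8}$$
$$g'F_kG_{11}v=-\sum_{l\ge1}J_{kl}\,b'G_{22}\alpha_{-l}+O_P(T^{-1/2}). \tag{9}$$
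*The remainder bound in (9) holds in expectation, uniformly in $k$.*

*Proof.* At a regular filter,
$$DG_{21}[\tilde X]=-G_{21}\tilde XG_{21}-G_{22}\tilde X'G_{11},\qquad DG_{11}[\tilde X]=-G_{11}\tilde XG_{21}-G_{12}\tilde X'G_{11}.$$
Apply Lemma 2 with $\Xi'$ equal to $g'$, $\bar v'G_{11}$ and $g'F_kG_{11}$ in turn, and evaluate the corrections by (5). There are four kinds of term.

- Terms ending in $\tilde XM\tilde v$ are $O(1/T)$.
- Terms ending in $\tilde X'G_{11}\tilde v$ contain $\sum_{j<0}\tau_j\alpha_j$. This gives (7). At balanced filters such terms are $O(T^{-3/4})$.
- The term $\tilde{\bar v}'G_{11}\tilde v$ has expectation $\sum_j\tau_j\mathbb E\bar v_tv_{t+j}$. This gives (8).
- The term $-b'G_{22}\tilde X'G_{11}F_kG_{11}\tilde v$ gives (9), because $\tau_{-l}(G_{11}F_kG_{11})=J_{kl}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

(a) By (F1) and Lemma 1, $\mathbb E\tau_j(G_{11}^\chi(\nu^*))=1_{\{j=0\}}+O(1/T)$ uniformly in $j\le0$. Since $|\tau_j(M)|\le T^{-1/2}\|M\|_F$, each of these traces is $C/T$-Lipschitz in $\xi$. Gaussian concentration and a union bound make their maximal deviation $O_P(T^{-1}\sqrt{\log T})$. Also $\|G_{11}(\nu^*)\|\le\kappa$ with probability tending to one. Hence $q(\nu^*)\le1$ with probability tending to one.

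(b) By (2), $\hat\theta-\theta=g'e$. From now on $\Delta$ denotes the process in (7) with $v=e$. On $\mathcal E$, uniformly over balanced filters,
$$\hat\theta(\nu)-\theta=\Delta(\nu)+O(T^{-3/4}). \tag{10}$$
Lemma 2 gives the claim.

(c) By (2), the statistic equals $\bar v'G_{11}e$ with $\bar v_t=\bar c'u_{t+1}$. Here $\mathbb E\bar v_te_{t+j}$ equals $c'\Psi_{h-1}\Sigma\bar c$ for $j=0$ and vanishes for $j>0$. Apply (8). ∎

### B.2 Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which the claims hold.

**Step 1: the selected filter converges.** Let $M_X=I-XX^+$. The number $1/\|G_{11}\|$ is the smallest singular value of $M_XNM_X+\kappa(I-M_X)$. On $\mathcal E$ it is Lipschitz in $X$ and in $\nu$. Lipschitz extension, Gaussian concentration and a finite net show that it is uniformly within $o_P(1)$ of a deterministic function of $\nu$.

The increments of $\tau_j(G_{11}^\chi)$ between $\nu$ and $\nu'$ are $CT^{-1}\|\nu-\nu'\|_1$-Lipschitz in $\xi$. Chaining and a union bound show that these traces are within $O_P(T^{-1}\sqrt{\log T})$ of their means, uniformly in $j$ and $\nu$. On $\mathcal E$, the value of $\min(q,3)$ is unchanged when the traces are replaced by their smoothed versions. Consequently there are deterministic functions $q_T$ with
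$$\sup_{\mathcal V}|\min(q,3)-q_T|=o_P(1). \tag{11}$$

The set $\mathcal V$ is compact in $\ell_1$. Pass to a subsequence along which, for each rational $u\in(1,2)$, the closure of $\{q_T\le u\}$ has a Hausdorff limit $\mathcal F_u$. These sets are nonempty by Theorem 1(a), and they increase with $u$.

Their left and right limits agree at all but countably many real $u$, because their distances from each point of a countable dense set are monotone. Denote the common limit again by $\mathcal F_u$. By (11), for almost every $U$, the set $\{q\le U\}$ converges in probability to $\mathcal F_U$.

The function $\lambda\mapsto\max_{\mathcal F_U}\sum_j\lambda_j\nu_j$ is convex in each coordinate. All its partial derivatives therefore exist almost surely. They equal the coordinates of any maximizer, so the maximizer $\nu^\circ$ is unique.

Condition on such a draw of $(U,\lambda)$. Then $\nu^\circ$ is deterministic and $\|\hat\nu-\nu^\circ\|_1\to0$ in probability. By the resolvent identity, $\nu^\circ$ is regular with probability tending to one, and $\max_{j<0}|\tau_j(\nu^\circ)|\to0$ in probability. By (10) and equicontinuity,
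$$\sqrt T(\hat\theta(\hat\nu)-\theta)=\sqrt T\Delta(\nu^\circ)+o_P(1). \tag{12}$$
Let $\sigma_T^2=T\,\mathbb E\Delta(\nu^\circ)^2$, which is bounded. Steps 2 and 3 are evaluated at $\nu^\circ$.

**Step 2: the variance.** Write $e=\mathcal L\xi$. Then $\Delta=\xi'\mathcal L'g-\operatorname{div}(\mathcal L'g)$, and integration by parts gives
$$\sigma_T^2=\mathbb E[g'\Omega g+T\operatorname{tr}\mathcal J^2],\qquad\mathcal J=\tilde{\mathbb E}[\tilde e\,(Dg[\tilde X])'].$$
The integrand is bounded, since $\|\mathcal J\|\le C/T$. Put $\phi_l=b'G_{22}\alpha_{-l}$, with $\alpha_j=\mathbb Ez_te_{t+j}$. At a regular filter,
$$\mathcal J=-T^{-1}\sum_{l\ge1}\phi_lF_lG_{11}-T^{-1}\sum_{l\ge1}F_lg\,\alpha_{-l}'G_{21}.$$
The second term has trace norm $O(1/T)$. Hence $T\operatorname{tr}\mathcal J^2=\sum_{k,l}\phi_kJ_{kl}\phi_l+O(1/T)$.

The smoothed version of $V(\nu)=g'\Omega g+\sum_{k,l}\phi_kJ_{kl}\phi_l$ is bounded, and Lipschitz in $X$ and $\nu$. It therefore concentrates, and
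$$V(\hat\nu)=\sigma_T^2+o_P(1). \tag{13}$$

**Step 3: nondegeneracy.** First, $\omega_0\ge c'\Sigma c\ge1-\bar R^2$. Fix a small $\delta>0$. By the Fejér–Riesz theorem,
$$\sum_j\omega_j\zeta^j+\delta=|\vartheta(\zeta)|^2$$
for a real polynomial $\vartheta(\zeta)=\vartheta_0\prod_{i=1}^{h-1}(1-a_i\zeta)$ with $|a_i|<1$. We have $4^h\vartheta_0^2\ge\omega_0$ and $\|(I-a_iP)^{-1}\|\le C$. Thus $\|\vartheta(P)b\|\ge c_0$ for a constant $c_0>0$ that does not depend on $\delta$.

Let $\bar b$ be the unit vector in the direction of $\vartheta(P)b$. Put $\Theta=\sum_j\vartheta_jF_j$, $x=\Theta'^{-1}X\bar b$ and $Q=x'e$. Then $\|\Theta^{-1}\|\le\delta^{-1/2}$ and $T\operatorname{Var}Q\le C/\delta$. Integration by parts gives
$$T\operatorname{Cov}(\Delta,Q)=\mathbb E[g'\Omega x]+\mathbb E\Big[g'\sum_{l\ge1}(\bar b'\alpha_{-l})F_l\Theta^{-1}e\Big].$$

For fixed $j\ge0$, the vectors $F_je$ and $F_jX\bar b-XP'^j\bar b$ are error series, apart from their last $j$ entries. These entries are $O_P(T^{-1/2})$. By (7) and (2),
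$$g'F_je=o_P(1),\qquad g'F_jX\bar b=b'P'^j\bar b+o_P(1).$$
The same holds in expectation, since all terms are bounded in $L^2$.

The matrix $\Theta^{-1}$ is upper triangular Toeplitz with geometrically decaying coefficients. So the second term of the covariance is $o(1)$. For the first term, $\Omega+\delta I$ equals $\Theta\Theta'$ outside a bounded $h\times h$ corner. Hence $\Omega x=\Theta X\bar b-\delta x+o_P(1)$, and
$$T\operatorname{Cov}(\Delta,Q)\ge c_0-C\sqrt\delta-o(1).$$
Taking $\delta$ small and applying Cauchy–Schwarz shows that $\sigma_T$ is bounded away from zero. By Lemma 2, $\sqrt T\Delta(\nu^\circ)/\sigma_T\to\mathcal N(0,1)$ in distribution.

**Step 4: the standard error.** Now evaluate at $\hat\nu$. Let $e^{(m)}$ be the error series of $\mathbf y_m(c)$. For $j\ge0$, the moving average representation gives $\mathbb Ee_t^{(m)}e_{t+j}=\omega_{h-m+j}$. Since $\tau_0\to1$ and the $\tau_j$ are bounded, (3) and (8) imply $\|\hat\Omega-\Omega\|=o_P(1)$.

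Let $\phi=(\phi_1,\dots,\phi_\ell)'$. The omitted $\phi_l$ sum to less than any power of $1/T$. By (9), $\|J\phi+r\|=O_P(\ell T^{-1/2})$.

The vector $\hat\phi$ minimizes $\|Jx+r\|^2+T^{-1/2}\|x\|^2$ over $x\in\mathbb R^\ell$. Comparison with $x=\phi$ gives $\|\hat\phi\|=O_P(1)$ and $\|J(\hat\phi-\phi)\|=O_P(T^{-1/4})$. By symmetry of $J$,
$$\hat\phi'J\hat\phi-\phi'J\phi=(\hat\phi+\phi)'J(\hat\phi-\phi)=o_P(1).$$
With (13), this gives $\hat\sigma^2=\sigma_T^2+o_P(1)$. Combine this with (12) and Step 3, and integrate over $(U,\lambda)$. ∎

## C Proofs for Section 5

Only the limit of $K/T$ matters here, so I let $T$ denote the total number of observations.

### C.1 A Family of Bivariate Models

Let $E=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, $\iota=(1,1)'/\sqrt2$ and $B(\zeta)=(a-\zeta)/(1-a\zeta)$. On the circle $|B|=1$, and $\int B=a$. For $x\in\mathbb C$ define
$$D_x=\exp\{-\tfrac x2(E+E')\},\qquad m_x=\cosh^2x-a\sinh^2x,$$
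$$I+k_x(\zeta)=m_xD_x\begin{pmatrix}\cosh x&B\sinh x\\\bar B\sinh x&\cosh x\end{pmatrix}D_x. \tag{14}$$
For real $x$, with $t_x=\tanh x$, put
$$A_x=aI-(1-a^2)t_xD_xED_x^{-1},$$
$$\Sigma_x=m_xD_x(I+at_xE)\operatorname{diag}(1/\cosh x,\cosh x)(I+at_xE')D_x .$$
Using $E^2=0$ and $B=a-(1-a^2)\zeta/(1-a\zeta)$, we get
$$(I-A_x\zeta)^{-1}D_x(I+at_xE)=(1-a\zeta)^{-1}D_x(I+t_xBE).$$
It follows that the stable VAR(1) with parameters $(A_x,\Sigma_x)$ has spectral density $|1-a\zeta|^{-2}(I+k_x)$. As $x\to0$, we have $(A_x,\Sigma_x)\to(aI,I)$, and $k_x\to0$ uniformly. Since $\iota$ is an eigenvector of the symmetric matrix $D_x$,
$$\iota'A_x^h\iota-a^h=-\tfrac12ha^{h-1}(1-a^2)\tanh x. \tag{15}$$

Let $\mathcal H$ be the direct sum, over $j\ge1$, of the $L^2$ spaces of $j$ points on the circle. Define
$$\psi(x)=\bigoplus_{j\ge1}(2\gamma^{j-1})^{-1/2}\ \iota'k_x(\zeta_j)\cdots k_x(\zeta_1)\iota .$$
Integrating one variable at a time bounds the squared norm of the $j$th term by $\frac\gamma2(\|\int k_x^*k_x\|/\gamma)^j$. So $\psi$ is holomorphic on the open set where $\|\int k_x^*k_x\|<\gamma$. For real arguments its inner products are real, because $k_x(\bar\zeta)=\overline{k_x(\zeta)}$.

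**Lemma 4.** *Let $\gamma>1-a^2$. For every $L$ and every sufficiently small $x_0>0$, there are $x_1,\dots,x_m\in[-x_0,x_0]$ and rational $\lambda_1,\dots,\lambda_m$ such that*
$$\Big\|\sum_l\lambda_l\psi(x_l)\Big\|<1/L,\qquad\Big|\sum_l\lambda_l\tanh x_l\Big|>L .$$

*Proof.* For $x=it$, the three matrix factors in (14) belong to $SU(2)$. Their product $\mathsf U$ therefore satisfies $\mathsf U+\mathsf U^*=(\operatorname{tr}\mathsf U)I$. Also $\operatorname{tr}\mathsf U=2\cosh^2x-(B+\bar B)\sinh^2x$, which has integral $2m_x$. Since $m_{it}=\cos^2t+a\sin^2t\ge a$,
$$\int k_{it}^*k_{it}=(1-m_{it}^2)I\preceq(1-a^2)I\prec\gamma I .$$
Thus $\psi$ is holomorphic on a connected neighborhood of the segment from $0$ to $i\pi/2$.

Suppose the lemma fails. By homogeneity and rational approximation, $\psi(x)\mapsto\tanh x$ then extends to a bounded linear functional on the real span of $\{\psi(x):x\in[-x_0,x_0]\}$. By the Riesz theorem, some $\varphi\in\mathcal H$ satisfies
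$$\cosh x\,\langle\psi(x),\varphi\rangle=\sinh x\quad\text{on }[-x_0,x_0].$$
Both sides continue analytically to $x=i\pi/2$. There the identity reads $0=i$, a contradiction. ∎

### C.2 Hiding the Models

Fix small real $x_1,\dots,x_m$. Let $\bar A$, $\bar\Sigma$ and $k$ be block diagonal with blocks $A_{x_l}$, $\Sigma_{x_l}$ and $k_{x_l}$. Choose a unit vector $b_0\in\operatorname{span}(b,c)$ with $|(b'b_0)(c'b_0)|\ge1/2$. One of the two bisectors has this property.

Let $V_0$ be a uniformly distributed orthonormal $2m$-frame in a fixed $(K-2)$-dimensional subspace orthogonal to $b$ and $c$. For $M\in[0,\infty)^m$, set $\mu=(\sqrt{M_1}\iota',\dots,\sqrt{M_m}\iota')'$, $v=T^{-1/4}\mu$ and
$$V=b_0v'+V_0(I-vv')^{1/2},$$
$$A_1=aI+V(\bar A-aI)V',\qquad\Sigma=I+V(\bar\Sigma-I)V' .$$
Since $V'V=I$, these models belong to $\mathcal U(a,\eta)$ if $x_0=\max_l|x_l|$ is small, whatever the value of $m$. By (15), the target does not depend on $V_0$ and equals
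$$\theta_M=a^hc'b-\frac{(b'b_0)(c'b_0)\,ha^{h-1}(1-a^2)}{2\sqrt T}\sum_lM_l\tanh x_l. \tag{16}$$
Let $\mathbb P_M$ be the law of the data averaged over $V_0$. Put $\psi_M=\sum_lM_l\psi(x_l)$.

**Lemma 5.** *Suppose $x_0$ is small enough, depending only on $(a,\gamma)$. For all nonnegative rational $M,M'$,*
$$\limsup_{T\to\infty}d_{TV}(\mathbb P_M,\mathbb P_{M'})\le\|\psi_M-\psi_{M'}\|.$$

*Proof.* **Step 1: an exact moment formula.** Let $\mathbb P_*$ be the law under $(aI,I)$, and let $L_M=d\mathbb P_M/d\mathbb P_*$. Write $f_0=|1-a\zeta|^{-2}$, and let $\mathsf T(\cdot)$ denote the block Toeplitz matrix of a symbol. Whiten the data under $\mathbb P_*$. Given $V$, their covariance is
$$I+(I_T\otimes V)\mathcal X(I_T\otimes V'),\qquad\mathcal X=\mathsf T(f_0I)^{-1/2}\mathsf T(f_0k)\mathsf T(f_0I)^{-1/2}.$$
Here $\|\mathcal X\|\le\delta:=\sup_\zeta\|k(\zeta)\|$, which is small with $x_0$.

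Take $r\le4$ independent frames $V_1,\dots,V_r$, built from $M^1,\dots,M^r$, and put $O_{ij}=V_i'V_j$. Let $\mathcal Z$ be the $r\times r$ block matrix with zero diagonal blocks and off-diagonal blocks $\mathcal X(I_T\otimes O_{ij})$.

By a Gaussian integral and Sylvester's determinant identity, the product of the $r$ conditional likelihood ratios has $\mathbb P_*$-expectation $\det(I-\mathcal Z)^{-1/2}$. Since $\operatorname{tr}\mathcal Z=0$ and $\|\mathcal Z\|\le3\delta$, its logarithm is
$$\tfrac14\operatorname{tr}\mathcal Z^2+O(\|\mathcal Z\|\,\|\mathcal Z\|_F^2). \tag{17}$$

**Step 2: the limit.** Jointly over $i<j$,
$$\sqrt T\,O_{ij}\xrightarrow{d}\mathsf R_{ij}=\mu_i\mu_j'+\gamma^{-1/2}\mathsf G_{ij},$$
where the $\mathsf G_{ij}$ are independent standard Gaussian matrices. This follows from the central limit theorem, on writing each uniform frame as an orthonormalized Gaussian matrix.

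The remainder in (17) is thus $o_P(1)$. By the trace asymptotics of products of Toeplitz matrices, (17) converges in distribution to
$$\tfrac12\sum_{i<j}\langle\mathsf R_{ij},\mathcal Q\mathsf R_{ij}\rangle_F,\qquad\mathcal Q\mathsf R=\int k\mathsf Rk .$$
The map $\mathcal Q$ is real and symmetric, with norm at most $\delta^2$.

Expression (17) is also bounded by $C\delta^2T\sum_{i<j}\|O_{ij}\|_F^2$, with $C$ absolute. For independent uniform frames, $\|V_0'\tilde V_0\|_F$ has mean at most $2m/\sqrt{K-2}$. It is a 1-Lipschitz function of a Haar orthogonal matrix, so it exceeds its mean by $t$ with probability at most $2e^{-Kt^2/C}$. For $\delta$ small, depending only on $\gamma$, Hölder's inequality therefore shows that the exponentials of (17) are uniformly integrable.

The Gaussian integral for one pair is
$$\mathbb Ee^{\frac12\langle\mathsf R_{ij},\mathcal Q\mathsf R_{ij}\rangle_F}
=c_*\exp\Big\{\tfrac12\sum_{l\ge1}\gamma^{1-l}\langle\mu_i\mu_j',\mathcal Q^l(\mu_i\mu_j')\rangle_F\Big\},$$
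where $c_*=\det(I-\mathcal Q/\gamma)^{-1/2}$. Since $k$ is Hermitian and block diagonal, the exponent equals $\langle\psi_{M^i},\psi_{M^j}\rangle$. Hence, for $r\le4$,
$$\mathbb E_*\prod_{i=1}^rL_{M^i}\to\prod_{i<j}c_*e^{\langle\psi_{M^i},\psi_{M^j}\rangle}. \tag{18}$$

**Step 3: identifying the limit experiment.** Expanding the square and using (18) with $r=4$ gives
$$\mathbb E_*\big(L_ML_{M'}-e^{\langle\psi_M,\psi_{M'}\rangle}L_{M+M'}L_0\big)^2\to0 .$$
Take any subsequential joint limit in law $(\Lambda_M)$ of $(L_M)$, indexed by nonnegative rational $M$. Then $\mathbb E\Lambda_M=1$, and almost surely
$$\Lambda_M\Lambda_{M'}=e^{\langle\psi_M,\psi_{M'}\rangle}\Lambda_{M+M'}\Lambda_0 .$$
Taking $M'=M$ shows that $\Lambda_M=0$ wherever $\Lambda_0=0$.

Work under the probability measure with density $\Lambda_0$. The variables $Y_M=e^{\|\psi_M\|^2/2}\Lambda_M/\Lambda_0$ satisfy $Y_{M+M'}=Y_MY_{M'}$ and have mean $e^{\|\psi_M\|^2/2}$. The mean of $Y_M^{1/j}=Y_{M/j}$ tends to one as $j\to\infty$, so $Y_M>0$ almost surely.

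Thus $Y_M=e^{M'Z}$ for a random vector $Z$. Its Laplace transform on the positive orthant is that of a centered Gaussian vector with covariances $\langle\psi(x_l),\psi(x_{l'})\rangle$. Hence $Z$ has that law.

By uniform integrability, $\frac12\mathbb E_*|L_M-L_{M'}|$ converges to the total variation distance between two Gaussian shifts at Mahalanobis distance $\|\psi_M-\psi_{M'}\|$. That total variation distance is at most $\|\psi_M-\psi_{M'}\|$. ∎

### C.3 Proof of Theorem 3

Fix $x_0$ small enough for Section C.2. Apply Lemma 4 with a large constant $L'$. Let $M$ and $M'$ be the positive and negative parts of $(\lambda_l)$. By (16) and Lemma 5,
$$\sqrt T\,|\theta_M-\theta_{M'}|\ge\tfrac14ha^{h-1}(1-a^2)L',\qquad\limsup_Td_{TV}(\mathbb P_M,\mathbb P_{M'})\le1/L' .$$
Take $L'$ so large that the first bound exceeds $2L$.

No estimate can be within $L/\sqrt T$ of both values. The two error probabilities therefore sum to at least $1-1/L'-o(1)$. Both laws are mixtures over $\mathcal U(a,\eta)$, so letting $L'\to\infty$ proves the first claim.

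Under $\mathbb P_M$, a uniformly valid interval contains both $\theta_M$ and $\theta_{M'}$ with probability at least $1-2\alpha-1/L'-o(1)$. Letting $L'\to\infty$ proves the second claim. ∎
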